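# The Frictional Cost of Anonymous Risk Sharing under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghossoub, Principi, and Wang axiomatized allocation mechanisms with frictions and interpreted them as robust to misspecification of the probabilistic model. We determine how far this robustness can go when the unknown part of the model is the dependence between the agents. We consider $n\ge3$ agents with arbitrary integrable losses on an atomless probability space. Mechanisms must be operationally anonymous, keep each payment within the range of the agent's loss, and depend only on the marginal laws and the aggregate loss. No such mechanism satisfies both Frictional Participation and Scale Invariance, the two axioms behind the robust representation. Without these two axioms, the least worst-case ratio of expected frictional cost to expected loss, over nonnegative losses, is $\gamma\ln n+O(\ln\ln n)$, where
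$$\gamma=\max_{x>0}\frac{(1-e^{-x})^2}{x}=0.4072\ldots$$
An explicit comonotonic mechanism attains this rate for every stop-loss premium of every agent. The best factor for these premiums becomes $\ln n+\ln\ln n+1+o(1)$ under Scale Invariance, and is infinite under Frictional Participation.

*Key Words and Phrases:* Allocation Mechanisms, Market Frictions, Operational Anonymity, Dependence Uncertainty, Maximal Inequalities.

## 1. Introduction

A platform that pools losses may know the law of each member's loss and the law of the total. It is much harder to know how the two are coupled, especially in an anonymized pool, where only the total is disclosed at settlement. Yet this coupling is what the Conditional Mean Risk-Sharing (CMRS) rule of Denuit and Dhaene [4] requires. Jiao, Kou, Liu, and Wang [10] show that CMRS is the only frictionless rule that is actuarially fair, risk fair, determined by the realized total, and *operationally anonymous*. The last condition says that a merger of two accounts does not affect a third.

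Ghossoub, Principi, and Wang [9] enlarge the set of rules by allowing the platform to collect more than the total loss. The excess is the *frictional cost*. Their axioms of Frictional Participation and Scale Invariance lead to worst-case linear mechanisms, and with further conditions to worst-case conditional expectations. They propose the latter as an alternative to CMRS for a designer who distrusts the model.

This raises two questions. Can frictions free an anonymous mechanism from the need to know the dependence structure? If so, how large must they be?

The closest earlier rule is the quantile-based rule of Denuit, Dhaene, and Robert [5], axiomatized by Dhaene et al. [6]. It uses only the marginal laws and the realized total, but it is not operationally anonymous, and it need not improve an agent's loss in convex order (see the comparison in [9]). Recent work on constrained and robust comonotonic sharing [2] optimizes given risk measures over the allocations of an aggregate. The literature on risk aggregation bounds the tail of a sum from its marginals [7, 13, 15], and we use two of its results. To our knowledge, the cost of combining operational anonymity with ignorance of dependence has not been quantified.

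We call a mechanism *dependence robust* if it depends only on the marginal laws and the aggregate loss. We measure its performance by the least $\kappa$ such that no agent's expected disutility is multiplied by more than $\kappa$, for any nonnegative convex disutility. Either anonymity or dependence robustness alone permits $\kappa=1$. For mechanisms with both properties, we prove three results.

1. Under Frictional Participation, no finite $\kappa$ is possible, even with three agents. If payments stay within the range of each loss, the least worst-case expected overcharge on a bounded loss is exactly its cumulative residual entropy. Adding Scale Invariance leaves no such mechanism on $L^1$ (Theorem 1).
2. Under Scale Invariance, for $n\ge4$, the best $\kappa$ lies between the constants of Vovk and Wang [15] for the harmonic mean of $n-1$ and of $n$ p-values. It is therefore $\ln n+\ln\ln n+1+o(1)$ (Theorem 2).
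3. With neither axiom, the best $\kappa$ is $\gamma\ln n+O(\ln\ln n)$. The lower bound already holds for the global frictional cost of one pool of identically distributed Bernoulli losses (Theorem 3).

The third is our main result. Its upper bound rests on a sharp maximal inequality, which we prove by counting the components of a random bipartite graph.

Section 2 describes the model and Section 3 states the results. Section 4 compares them with frictionless risk sharing, Section 5 discusses the methods, and Section 6 concludes. The Appendices contain the proofs of the theorems.

## 2. The Economy

### 2.1. Losses

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless and let $\mathcal X=L^1$. There are $n\ge3$ agents with losses $\mathbf X=(X_1,\dots,X_n)\in\mathcal X^n$ and aggregate loss $S^{\mathbf X}=\sum_iX_i$. Relations between random variables hold almost surely, and $\sup X$ and $\inf X$ are essential bounds.

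For $u\in(0,1)$, let $q_X(u)=\inf\{x:\mathbb P(X>x)\le u\}$. This function is nonincreasing, and $X=q_X(U_X)$ for some $U_X$ uniform on $(0,1)$ [8, Appendix A.3]. For $a\ge0$, $\beta>0$, and $a+\beta\le1$, put
$$R_{a,\beta}(X)=\frac1\beta\int_a^{a+\beta}q_X(u)\,du,\qquad \mathrm{ES}_\beta(X)=R_{0,\beta}(X).$$

### 2.2. Allocation Mechanisms

**Definition 1.** An *allocation mechanism* is a map $H:\mathcal X^n\to\mathcal X^n$ whose *global frictional cost*
$$\mathcal C^{\mathbf X}(H)=\sum_{i=1}^nH_i(\mathbf X)-S^{\mathbf X}$$
is nonnegative for all $\mathbf X$. It is *costless* if this cost is always zero.

Here $H_i(\mathbf X)$ is the payment of agent $i$. The map $\mathbf X\mapsto-H(-\mathbf X)$ is a mechanism in the endowment convention of [9]. Mechanisms in [9] also take an information set as an argument. We hold it fixed and omit it.

## 3. Allocation Mechanisms under Unknown Dependence

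### 3.1. Axioms and Properties

For $i\ne j$, let $\mathbf X^{j\to i}$ be obtained from $\mathbf X$ by replacing $X_i$ with $X_i+X_j$ and $X_j$ with $0$. The five Allocation Axioms of [9] read as follows for losses.

**Axiom (Internal Fairness – IF).** If $X_i\ge X_j$, then $H_i(\mathbf X)\ge H_j(\mathbf X)$.

**Axiom (Agent Anonymity – AA).** Permuting the losses permutes the payments in the same way.

**Axiom (Operational Anonymity – OA).** $H_k(\mathbf X^{j\to i})=H_k(\mathbf X)$ for $k\notin\{i,j\}$.

**Axiom (Frictional Participation – FP).** $H_i(\mathbf X^{j\to i})+H_j(\mathbf X^{j\to i})\le H_i(\mathbf X)+H_j(\mathbf X)$.

**Axiom (Scale Invariance – SI).** If $X_j=0$, $\lambda\in[0,1]$, and $\mathbf Y$ results from transferring $\lambda X_i$ from $i$ to $j$, then $H_j(\mathbf Y)=\lambda H_i(\mathbf X)$.

We add one axiom.

**Axiom (Dependence Robustness – DR).** If $X_i\overset d=Y_i$ for all $i$ and $S^{\mathbf X}=S^{\mathbf Y}$, then $H(\mathbf X)=H(\mathbf Y)$.

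DR lets the platform know all the marginal laws and everything about the aggregate. Our lower bounds hold with all this information. Our constructions compute $H_i$ from $n$, the law of $X_i$, the law of $S^{\mathbf X}$, and the realized value of $S^{\mathbf X}$.

**Property (Risk Fairness – RF).** $\inf X_i\le H_i(\mathbf X)\le\sup X_i$.

**Property (Comonotonicity – Com).** Each $H_i(\mathbf X)$ is a nondecreasing function of $S^{\mathbf X}$.

**Property (Universal Improvement up to $\kappa$ – UI($\kappa$)).** For every convex $\varphi:\mathbb R\to[0,\infty)$, every $\mathbf X$, and every $i$,
$$\mathbb E[\varphi(H_i(\mathbf X))]\le\kappa\,\mathbb E[\varphi(X_i)].$$

RF is the two-sided form of the no-ripoff condition, and it holds for all robust conditional mean mechanisms characterized in [9, Theorem 2]. Com implies the Information Anonymity of [9]. UI(1) is improvement in convex order. For finite $\kappa$, UI($\kappa$) implies RF, as one sees by letting $\varphi$ be the distance to the interval with endpoints $\inf X_i$ and $\sup X_i$.

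### 3.2. An Illustrative Example

**Example 1.** Let $n=3$, and let $S$ take the values $1$ and $2$ with probability $p$ each, and $0$ otherwise. Suppose that $H$ satisfies AA, OA, DR, and RF. By Lemma C.1 below, in all pools with aggregate $S$, an agent with a Bernoulli($p$) loss makes the same payment $P$.

Consider the pool $(\mathbf 1_{\{S=2\}},\min\{S,1\},0)$. The second agent pays at most $1$ and the third pays nothing, so $P=1$ on $\{S=2\}$. But $S$ is also a sum of three Bernoulli($p$) losses. In that pool, the platform collects $3$ when the total loss is $2$.

The overcharge arises because any of the three agents might be responsible for the top layer of $S$. Our lower bounds accumulate this effect over many layers.

### 3.3. The Cost of Dependence Robustness

#### 3.3.1. Mechanisms with Frictional Participation

The *cumulative residual entropy* [14] of a bounded loss $Z$ is
$$\mathcal E(Z)=-\int_{\mathbb R}\mathbb P(Z>x)\ln\mathbb P(Z>x)\,dx.$$

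**Theorem 1.** *Let $n\ge3$.*

*(i) For every bounded $Z$ and $\varepsilon>0$, there is a bounded $S$ with the following property. Every mechanism satisfying OA, DR, RF, and FP has an agent $i$ such that*
$$\mathbb E[H_i(\mathbf X)-X_i]\ge\mathcal E(Z)-\varepsilon\quad\text{whenever }X_i\overset d=Z\text{ and }S^{\mathbf X}=S.$$

*(ii) On bounded losses, the formula $H_i(\mathbf X)=\mathrm{ES}_{w(S^{\mathbf X})}(X_i)$, where $w(s)=\mathbb P(S^{\mathbf X}\ge s)$, defines a mechanism satisfying the five Allocation Axioms, DR, RF, and Com. Moreover, $\mathbb E[H_i(\mathbf X)-X_i]\le\mathcal E(X_i)$.*

*(iii) No mechanism satisfies OA, DR, FP, and UI($\kappa$) with $\kappa<\infty$. No mechanism on $\mathcal X^n$ satisfies OA, DR, RF, FP, and SI.*

In particular, none of the robust mechanisms characterized in [9, Theorem 1] is both risk fair and dependence robust. To obtain a finite factor, FP must be given up.

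#### 3.3.2. Scale-Invariant Mechanisms

For $m\ge3$, define
$$\theta_m=\min_{y>0}\Big(1+\frac my\Big)\ln(1+y).$$

**Theorem 2.** *Let $n\ge4$.*

*(i) There is a mechanism satisfying IF, AA, OA, SI, DR, Com, and UI($\theta_n$).*

*(ii) If a mechanism satisfies OA, SI, DR, and UI($\kappa$), then $\kappa\ge\theta_{n-1}$.*

*Both bounds equal $\ln n+\ln\ln n+1+o(1)$ as $n\to\infty$.*

#### 3.3.3. General Mechanisms

Without SI, a mechanism can compare the size of a loss with the size of the layer to be funded. This lowers the leading constant.

Fix $\delta\in(0,1/4]$ and $S\in\mathcal X$. Write $q=q_S$ and
$$\Pi(x)=\mathbb E[(S-x)_+],\qquad \pi(v)=\Pi(q(v))=\int_0^v\big(q(u)-q(v)\big)\,du.$$
The function $\pi$ is nondecreasing on $(0,1)$. Let $D$ be the set of $s$ such that $s\le\mathrm{ES}_v(S)$ for some $v\in(0,1]$. It is an interval unbounded below, and $S\in D$ almost surely. For $s\in D$, put
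$$\alpha(s)=\max\{v\in(0,1]:\mathrm{ES}_v(S)\ge s\}.$$
This nonincreasing function is the buffered probability of exceedance [12].

Given $s\in D$, let $b=(1-\delta)\alpha(s)$, and let $a\ge0$ be the least number with
$$\int_0^a\big(q(u)-q(b)\big)\,du=\frac\delta2\,\pi(b).\tag{1}$$
The integrand is nonnegative and nonincreasing on $(0,b]$, so $a\le\delta b/2$.

**Definition 2.** For $X\in\mathcal X$ and $s\in D$, set
$$f_s(X)=R_{a/n,\,b-a}(X)-\frac{\delta\,\pi(b)}{2nb},$$
$$\bar f_s(X)=\max\Big\{\mathbb E[X],\ \sup_{s'\le s}f_{s'}(X)\Big\},\qquad \hat f_s(X)=\inf_{d\ge0}\big\{\bar f_{s-d}(X)+d\big\}.$$
The *trimmed shortfall mechanism* is $H_i^\delta(\mathbf X)=\hat f_{S}(X_i)$, where all objects are built from $S=S^{\mathbf X}$.

The mechanism makes three corrections to an Expected Shortfall charge. Trimming protects very rare losses. The deduction in $f_s$ protects very small losses. The last infimum prevents a payment from rising faster than the aggregate, which protects very large losses.

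**Theorem 3.** *Let $n\ge3$ and $\gamma=\max_{x>0}(1-e^{-x})^2/x$.*

*(i) For $\delta\in(0,1/4]$, $H^\delta$ is an allocation mechanism satisfying IF, AA, OA, DR, Com, and UI($\kappa$), with*
$$\kappa=2+\frac{\gamma\ln n+2\ln(4/\delta)+6}{1-2\delta}.$$

*(ii) There is a vector $\mathbf X$ of $n$ identically distributed, nondegenerate Bernoulli losses such that every mechanism satisfying OA, DR, and RF has*
$$\mathbb E\big[\mathcal C^{\mathbf X}(H)\big]\ge\big(\gamma(\ln n-\ln\ln n-1)-1\big)\,\mathbb E[S^{\mathbf X}].$$

For nonnegative losses, UI($\kappa$) with $\varphi(x)=x_+$ gives $\mathbb E[\mathcal C^{\mathbf X}(H)]\le(\kappa-1)\mathbb E[S^{\mathbf X}]$. Taking $\delta=1/\ln n$ for large $n$ yields the following.

**Corollary 1.** *Let $H$ range over the mechanisms satisfying OA, DR, and RF. As $n\to\infty$,*
$$\inf_H\ \sup_{\mathbf X\ge0,\ \mathbf X\ne0}\frac{\mathbb E[\mathcal C^{\mathbf X}(H)]}{\mathbb E[S^{\mathbf X}]}=\gamma\ln n+O(\ln\ln n).$$
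*The infimum of the $\kappa$ for which some such $H$ satisfies UI($\kappa$) has the same expansion. Both statements remain true if IF, AA, and Com are also required.*

## 4. A Risk-Sharing Perspective

The cost comes from the combination of OA and DR.

**Proposition 1.** *There is a costless mechanism satisfying OA and UI(1), and one satisfying DR and UI(1). No costless mechanism satisfies OA, DR, and UI($\kappa$) with $\kappa<\infty$.*

*Proof.* The first is CMRS, $H_i(\mathbf X)=\mathbb E[X_i\mid S^{\mathbf X}]$. For the second, choose one representative $\mathbf X^0$ for each attainable list of $n$ marginal laws and an aggregate law. Write $\mathbb E[X_i^0\mid S^{\mathbf X^0}]=m_i(S^{\mathbf X^0})$, and set $H_i(\mathbf X)=m_i(S^{\mathbf X})$ for every $\mathbf X$ with that list. Both mechanisms are costless, and Jensen's inequality gives UI(1). Finally, a costless mechanism with OA satisfies FP with equality, so Theorem 1(iii) applies. ∎

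| Requirements | Best factor $\kappa$ |
|---|---|
| OA alone, or DR alone | $1$ |
| OA and DR | $\gamma\ln n+O(\ln\ln n)$ |
| OA, DR, and SI | $\ln n+\ln\ln n+1+o(1)$ |
| OA, DR, and FP | $\infty$ |

Frictions are thus necessary for a finite guarantee, but they cannot be of the kind that FP describes. Any mechanism with OA, DR, and a finite factor sometimes rewards an agent for splitting an account.

## 5. A Discussion of the Mathematical Contribution

The last assertion of Proposition 1 is close to the known collapse of law-invariant linear functionals to the mean [1]. The mechanism in Theorem 1(ii) is the Hardy–Littlewood maximal function of a quantile function, whose use for sums with unknown dependence goes back at least to Meilijson and Nádas [13]. Theorem 1(i) shows that FP forces this charge in the worst case.

All three constructions are feasible by an inequality of Embrechts, Liu, and Wang [7]. Theorem 2(ii) transfers the sharpness theorem of Vovk and Wang [15] to mechanisms that may depend arbitrarily on the aggregate.

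The main new tool is Lemma B.2. The variable $1/\alpha(S)$ need not be integrable. Restrict it to a window on which both the tail probability and the stop-loss premium of $S$ vary by a factor of at most $N$. Either restriction alone bounds its mean by $\ln N+O(1)$. Together they give $\gamma\ln N+O(1)$.

The proof bounds this mean by the expected number of components of a Poisson bipartite graph. We then use the known fact that the Randić index $\sum_{\text{edges}}1/(d_xd_u)$ of a connected bipartite graph is at least one (see [3] for this index and its spectral interpretation).

## 6. Conclusion

Frictions allow an operationally anonymous, risk-fair mechanism to dispense with the dependence structure. For nonnegative losses, the least worst-case cost is asymptotic to $\gamma\ln n$ times the expected loss. Scale Invariance raises the best individual factor by a ratio tending to $1/\gamma$, and Frictional Participation makes it infinite.

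These are worst-case statements over all dependence structures, and they do not give the cost for a platform that knows the losses to be independent. We have not determined the second-order term in Corollary 1, or the exact constant between $\theta_{n-1}$ and $\theta_n$ in Theorem 2.

## Appendix A. Background

**Lemma A.1** (a case of [7, Theorem 1]). *If $S=\sum_{i=1}^nX_i$, $a\ge0$, $\beta>0$, and $a+\beta\le1$, then $R_{a,\beta}(S)\le\sum_iR_{a/n,\beta}(X_i)$.*

*Proof.* Choose an event $F$ of probability $\beta$ inside $\{U_S\le a+\beta\}\setminus\bigcup_i\{U_{X_i}\le a/n\}$. Then
$$\beta R_{a,\beta}(S)\le\mathbb E[S\mathbf 1_F]=\sum_i\mathbb E[X_i\mathbf 1_F]\le\beta\sum_iR_{a/n,\beta}(X_i).\qquad∎$$

**Lemma A.2** (Vovk and Wang [15]). *Let $m\ge3$, let $y$ be the unique positive solution of $y^2=m((1+y)\ln(1+y)-y)$, and let $c_m=(y+m)^2/(m(1+y))$. For every $\varepsilon\in(0,1)$,*
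$$\sup\ \mathbb P\Big(\frac{c_m\,m}{V_1^{-1}+\dots+V_m^{-1}}\le\varepsilon\Big)=\varepsilon,$$
*where the supremum is over all joint laws with uniform marginals on $(0,1)$.*

The function defining $\theta_m$ decreases near $0$ and tends to infinity, so it has an interior minimum. Its first-order condition is the equation in Lemma A.2, and substitution gives $\theta_m=c_m$.

## Appendix B. A Maximal Inequality

**Lemma B.1.** *Let $I,V\subseteq\mathbb R$ be Borel sets carrying finite atomless measures $\nu,\nu'$. Let $t,q:V\to\mathbb R$ be nonincreasing, and let $B=\{(x,u)\in I\times V:t(u)\le x<q(u)\}$. For $(x,u)\in B$, put*
$$\eta(x,u)=\nu\{x'<x:(x',u)\in B\}+\nu'\{u'>u:(x,u')\in B\}.$$
*Then*
$$\iint_Be^{-\eta}\,d\nu\,d\nu'\le\gamma\sqrt{\nu(I)\,\nu'(V)}.$$

*Proof.* Take independent Poisson processes on $I$ and $V$ with intensities $\nu$ and $\nu'$. Form a bipartite graph on their points by joining $x$ to $u$ when $(x,u)\in B$. Call an edge $(x,u)$ *leading* if there is no edge $(x',u)$ with $x'<x$ and no edge $(x,u')$ with $u'>u$.

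*Each component has at most one leading edge.* Let $(x,u)$ be leading.

- An edge $(x',u')$ with $x'<x$ and $u'\le u$ would give $t(u)\le t(u')\le x'<x<q(u)$, making $(x',u)$ an edge.
- An edge $(x',u')$ with $x'\ge x$ and $u'>u$ would give $t(u')\le t(u)\le x\le x'<q(u')$, making $(x,u')$ an edge.

Both are excluded. Hence no edge leaves the vertex set $\{x'\ge x\}\cup\{u'\le u\}$. So $x$ is the least $I$-vertex of its component and $u$ is the greatest $V$-vertex, which determines the edge.

*Each component with an edge satisfies $\sum1/(d_xd_u)\ge1$*, where the sum is over its edges and $d$ denotes degree. Consider the matrix with entries $(d_xd_u)^{-1/2}$ on these edges and $0$ elsewhere. It maps $(\sqrt{d_u})_u$ to $(\sqrt{d_x})_x$, and these vectors have the same Euclidean norm. Its operator norm, and hence its Frobenius norm, is at least $1$.

The number of leading edges is therefore at most the sum of $1/(d_xd_u)$ over all edges. We take expectations using Mecke's formula [11, Chapter 4]: the expectation of a sum over Poisson points is the integral, against the intensity, of the expected summand with that point added.

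An added pair $(x,u)\in B$ is leading with probability $e^{-\eta(x,u)}$. Moreover, $d_u-1$ and $d_x-1$ are independent Poisson variables, with respective means
$$r(u)=\nu\{x':(x',u)\in B\},\qquad r'(x)=\nu'\{u':(x,u')\in B\}.$$
If $N$ is Poisson with mean $r$, then $\mathbb E[1/(1+N)]=\psi(r):=(1-e^{-r})/r$, with $\psi(0)=1$. By Cauchy–Schwarz,
$$\iint_Be^{-\eta}\,d\nu\,d\nu'\le\iint_B\psi(r(u))\,\psi(r'(x))\,d\nu\,d\nu'\le\Big(\int_Vr\,\psi(r)^2\,d\nu'\int_Ir'\psi(r')^2\,d\nu\Big)^{1/2}.$$
Since $r\psi(r)^2\le\gamma$ for all $r\ge0$, the claim follows. ∎

We now use the notation of Section 3.3.3 and write $A=\alpha(S)$. Since $\mathrm{ES}_u(S)\ge q(u)$, we have $\alpha(q(u))\ge u$, and so
$$\mathbb P(A\le v)\le v\quad\text{for all }v>0.\tag{2}$$
By continuity of $v\mapsto\mathrm{ES}_v(S)$, we also have $\mathrm{ES}_{\alpha(s)}(S)=s$ whenever $\alpha(s)<1$.

**Lemma B.2.** *Let $0<v_1\le v_2<1$ with $\pi(v_1)>0$, and let $\Lambda=\ln(\pi(v_2)/\pi(v_1))$. Then*
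$$J(v_1,v_2):=\mathbb E\big[A^{-1}\mathbf 1_{\{v_1<A\le v_2\}}\big]\le\min\Big\{1+\Lambda,\ 2+\gamma\sqrt{\Lambda\ln(v_2/v_1)}\Big\}.$$

*Proof.* Let $V_0=\{u:v_1<\alpha(q(u))\le v_2\}\subseteq(0,v_2]$ and $I=[q(v_2),q(v_1)]$. On $V_0$, the function $t(u)=q(\alpha(q(u)))$ is nonincreasing and takes values in $I$. The identity $\mathrm{ES}_v(S)=q(v)+\pi(v)/v$, applied at $v=\alpha(q(u))<1$, gives
$$\frac1{\alpha(q(u))}=\frac{q(u)-t(u)}{\Pi(t(u))}.$$
For a Borel set $V\subseteq V_0$, define $B$ as in Lemma B.1. Then
$$\int_V\frac{du}{\alpha(q(u))}\le\int_0^1\frac{(q(u)-q(v_1))_+}{\pi(v_1)}\,du+\iint_B\frac{dx\,du}{\Pi(t(u))}=1+\iint_B\frac{dx\,du}{\Pi(t(u))}.\tag{3}$$

Write $\bar F(x)=\mathbb P(S>x)$, and let $\nu(dx)=\bar F(x)\,dx/\Pi(x)$ on $I$. Since $\Pi'=-\bar F$ almost everywhere, $\nu(I)=\Lambda$. On $B$ we have $u<\bar F(x)$ and $\Pi(t(u))\ge\Pi(x)$. The last integral in (3) is therefore at most $\Lambda$. Taking $V=V_0$ proves the first bound.

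For the second, the points $u\le v_1$ of $V_0$ contribute at most $1$ to $J(v_1,v_2)$. Take $V=V_0\cap(v_1,v_2]$ and $\nu'(du)=du/u$, so that $\nu'(V)\le\ln(v_2/v_1)$. On $B$,
$$\eta(x,u)\le\ln\frac{\Pi(t(u))}{\Pi(x)}+\ln\frac{\bar F(x)}u,\qquad\text{hence}\qquad e^{-\eta}\,\nu(dx)\,\nu'(du)\ge\frac{dx\,du}{\Pi(t(u))}.$$
Now apply Lemma B.1 to the last integral in (3). ∎

## Appendix C. Proofs and Auxiliary Results

**Lemma C.1.** *Let $H$ satisfy OA and DR, and fix $S\in\mathcal X$. There are maps $h_i:\mathcal X\to\mathcal X$, depending on their argument only through its law, such that $H_i(\mathbf X)=h_i(X_i)$ whenever $S^{\mathbf X}=S$. Their average $h=\frac1n\sum_ih_i$ has the following properties.*

*(a) $\sum_ih(X_i)\ge S$ whenever $S^{\mathbf X}=S$. If $H$ satisfies RF or UI($\kappa$), the corresponding inequalities hold for $h(X)$.*

*(b) Under SI, $h$ is positively homogeneous.*

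*(c) Under FP and RF, $h$ is subadditive and monotone.*

*(d) Under RF, for any $Y_1,\dots,Y_N\in\mathcal X$ with $N\le n-1$,*
$$\sum_{l=1}^Nh(Y_l)\ge S-\sup\Big(S-\sum_{l=1}^NY_l\Big).\tag{4}$$
*Under RF and FP, this holds for every $N$.*

*Proof.* Merging all agents other than $i$ into one account, which can be any account other than $i$, shows that $H_i$ depends only on $(X_i,S)$, as in [10, Proposition 1]. If $X\overset d=X'$, the pools
$$(X,X',S-X-X',0,\dots,0)\quad\text{and}\quad(X',X,S-X-X',0,\dots,0)$$
have the same marginal laws and the same aggregate. DR gives $h_1(X)=h_1(X')$, and the same argument applies to every $i$.

For (a), average the feasibility inequality over the $n$ cyclic shifts of $\mathbf X$. The inequalities in RF and UI($\kappa$) are preserved by averaging.

For (b), SI gives $h_j(\lambda X)=\lambda h_i(X)$ for $i\ne j$ and $\lambda\in[0,1]$. Average over these pairs. The case $\lambda>1$ follows by applying the result to $\lambda X$ and $1/\lambda$.

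For (c), FP and $h_j(0)=0$ give $h_i(X+Y)\le h_i(X)+h_j(Y)$, and we average again. If $X\le Y$, then $h(X)\le h(Y)+h(X-Y)\le h(Y)$ by RF.

For (d), apply (a) to $Y_1,\dots,Y_N$, the remainder $S-\sum_lY_l$, and zeros. Bound the payment on the remainder by RF. Under FP, apply this to the single loss $\sum_lY_l$ and use (c). ∎

Below, $U$ is a fixed uniform random variable on $(0,1)$.

### C.1. Proof of Theorem 1

We use the known identity
$$\int_0^1\mathrm{ES}_w(Z)\,dw=\mathbb E[Z]+\mathcal E(Z).\tag{5}$$
To check it, translate $Z$ to be nonnegative. Then $\mathrm{ES}_w(Z)=\int_0^\infty\min\{1,\mathbb P(Z>x)/w\}\,dx$, and $\int_0^1\min\{1,p/w\}\,dw=p-p\ln p$.

**(i)** Let $d=\sup Z-\inf Z$, and fix integers $m,M\ge2$. Define
$$S=-dM^{k-1}\quad\text{on }B_k=\{(k-1)/m<U\le k/m\},\qquad k=1,\dots,m.$$
Fix $k$, and put $w=k/m$ and $N=M^k$. For $l=1,\dots,N$, let
$$Y_l=\begin{cases}q_Z\big(w\,\mathrm{frac}(U/w+l/N)\big)&\text{if }U\le w,\\ q_Z(U)&\text{if }U>w,\end{cases}$$
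where frac is the fractional part. Each $Y_l$ has the law of $Z$.

On $\{U\le w\}$, the arguments of $q_Z$ fall one in each of the $N$ equal subintervals of $(0,w)$. The oscillations of $q_Z$ on these intervals sum to at most $d$, so $\sum_lY_l\ge N\,\mathrm{ES}_w(Z)-d$. On $\{U>w\}$,
$$S-\sum_lY_l\le-dN-N\inf Z=-N\sup Z.$$
As $S\le0$, in both cases $S-\sum_lY_l\le d-N\,\mathrm{ES}_w(Z)$. Inequality (4) gives $Nh(Z)\ge S-d+N\,\mathrm{ES}_w(Z)$, so
$$h(Z)\ge\mathrm{ES}_{k/m}(Z)-2d/M\quad\text{on }B_k.$$
Take expectations, and choose $m$ and $M$ large. By (5), $\mathbb E[h(Z)]\ge\mathbb E[Z]+\mathcal E(Z)-\varepsilon$. The same then holds for at least one $h_i$.

**(ii)** Write $S=S^{\mathbf X}$. When $w(s)>0$, Lemma A.1 with $a=0$ gives
$$\sum_i\mathrm{ES}_{w(s)}(X_i)\ge\mathrm{ES}_{w(s)}(S)=\mathbb E[S\mid S\ge s]\ge s.$$
So $H$ is feasible. The functional $\mathrm{ES}_w$ is law invariant, monotone, and sublinear, preserves constants, and is nonincreasing in $w$. These facts give all the listed axioms and properties. Finally, $w(S)\ge U_S$, so (5) bounds $\mathbb E[H_i(\mathbf X)]$.

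**(iii)** If $Z$ is Bernoulli($p$), part (i) and UI($\kappa$) give $\kappa\ge1+\ln(1/p)$. Letting $p\to0$ proves the first claim.

For the second, take $S=-U$. Let $N$ be even and $\mathbb P(F)=1/N$. For $j\le N/2$, divide $\{U\le2j/N\}$ into $2j$ events $F_l$ of probability $1/N$, and put $Y_l=(2j/N)\mathbf 1_{F_l}$. Then $S-\sum_lY_l\le-2j/N$. By (4) and homogeneity,
$$h(\mathbf 1_F)\ge\frac1{2j}\Big(1-\frac{NU}{2j}\Big)\ge\frac1{4j}\quad\text{on }\{(j-1)/N<U\le j/N\}.$$
Since $h(\mathbf 1_F)\ge0$, we obtain $\mathbb E[h(N\mathbf 1_F)]\ge\frac14\ln(N/2)$.

Choose even $N_k$ with $\ln(N_k/2)\ge4^k$ and events $G_k$ of probability $1/N_k$. The loss $Z=\sum_{k\ge1}2^{-k}N_k\mathbf 1_{G_k}$ is integrable. Monotonicity and homogeneity give $\mathbb E[h(Z)]\ge2^k/4$ for all $k$, contradicting $h(Z)\in L^1$. ∎

### C.2. Proof of Theorem 2

**(i)** Let $y$ attain $\theta_n$, and put $a=1/(n+y)$ and $\beta=y/(n+y)$, so that $na+\beta=1$. With $S=S^{\mathbf X}$, define
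$$g_u(X)=R_{au,\beta u}(X),\qquad H_i(\mathbf X)=\mathbb E[g_{U_S}(X_i)\mid S].$$
For nonnegative convex $\varphi$, Jensen's inequality and Tonelli's theorem give
$$\int_0^1\varphi(g_u(X))\,du\le\int_0^1\varphi(q_X(v))\int_{v/(a+\beta)}^{v/a}\frac{du}{\beta u}\,dv=\theta_n\,\mathbb E[\varphi(X)].$$
This proves integrability and, by conditional Jensen, UI($\theta_n$). Lemma A.1 gives $\sum_ig_u(X_i)\ge R_{nau,\beta u}(S)\ge q_S(u)$, so $H$ is feasible.

The conditional expectation averages the nonincreasing function $u\mapsto g_u(X_i)$ over the intervals on which $q_S$ is constant. It therefore does not depend on the choice of $U_S$, and Com holds. The other axioms hold because $g_u$ is law invariant, monotone, and positively homogeneous.

**(ii)** Put $m=n-1$, and fix $r>1$, $\zeta>0$, and $\tau\in(0,1/2)$. By Lemma A.2 with $\varepsilon=1/2$, there are uniform variables $V_1,\dots,V_m$ on an auxiliary space such that $\xi_l=1/(2m\theta_mV_l)$ satisfy $\mathbb P(\sum_l\xi_l\ge1)>\tau$. Define integers $T_l$ by $r^{-T_l-1}<\xi_l\le r^{-T_l}$. Then
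$$\mathbb P(T_l=j)\le\frac{(r-1)r^j}{2m\theta_m}.\tag{6}$$
For some integer $M$, the event $G=\{\sum_lr^{-T_l}\ge1,\ \max_l|T_l|\le M\}$ has probability greater than $\tau$.

Apply Lemma C.1 with $S=-U^\zeta$. For $j\in\mathbb Z$, let $P_j=h(\mathbf 1_F)$, where $\mathbb P(F)=\min\{1,r^{-j}\}$. Then $P_j\ge0$ and $\mathbb E[P_j]\le\kappa r^{-j}$.

Fix an integer $k\ge0$ and integers $j_1,\dots,j_m$ with $\sum_lr^{-j_l}\ge1$. Cover $\{U\le r^{-k}\}$ by events $F_l$ of probabilities $\min\{1,r^{-k-j_l}\}$, and put $Y_l=r^{-k\zeta}\mathbf 1_{F_l}$. Then $S-\sum_lY_l\le-r^{-k\zeta}$. By (4) and homogeneity,
$$\sum_{l=1}^mP_{k+j_l}\ge1-(r^kU)^\zeta\ge1-r^{-\zeta}\quad\text{on }B_k=\{r^{-k-2}<U\le r^{-k-1}\}.$$
Integrate over $B_k$, and then integrate $(j_l)=(T_l)$ over the auxiliary event $G$. Using (6), we get
$$\tau(1-r^{-\zeta})(r-1)r^{-k-2}\le\frac{r-1}{2\theta_m}\sum_{|j|\le M}r^j\,\mathbb E[P_{k+j}\mathbf 1_{B_k}].$$
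Multiply by $r^k/(r-1)$ and sum over $0\le k<K$. The $B_k$ are disjoint, so
$$\tau(1-r^{-\zeta})r^{-2}K\le\frac1{2\theta_m}\sum_{i=-M}^{K+M-1}r^i\,\mathbb E[P_i]\le\frac{\kappa(K+2M)}{2\theta_m}.$$
Let $K\to\infty$, then $\zeta\to\infty$, $r\downarrow1$, and $\tau\uparrow1/2$. This gives $\kappa\ge\theta_m$.

**Asymptotics.** The choice $y=n\ln n$ gives $\theta_n\le\ln n+\ln\ln n+1+o(1)$. At the minimizer, put $L=\ln(1+y)$. The bound $nL/y\le\theta_n=O(\ln n)$ forces $L\ge L_0$ for some $L_0=(1-o(1))\ln n$. Hence $\theta_n\ge L+nL_0e^{-L}\ge1+\ln(nL_0)$, which matches. ∎

### C.3. Proof of Theorem 3(i)

**Step 1: feasibility and the axioms.** Fix $s\in D$, with $a$ and $b$ as in (1). Since $\mathrm{ES}_v(S)\le x+\Pi(x)/v$ for every $x$,
$$s\le\mathrm{ES}_{\alpha(s)}(S)\le q(b)+(1-\delta)\frac{\pi(b)}b.$$
By (1),
$$R_{a,b-a}(S)=q(b)+\frac{(1-\delta/2)\pi(b)}{b-a}\ge s+\frac{\delta\pi(b)}{2b}.$$
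Lemma A.1 now gives $\sum_if_s(X_i)\ge s$ whenever $S^{\mathbf X}=S$.

From $a\le\delta b/2$ we get
$$b-a\ge(1-2\delta)\alpha(s)\quad\text{and}\quad b-a\ge b/2.\tag{7}$$
Thus $f_{s'}(X)\le\mathbb E[X_+]/((1-2\delta)\alpha(s))$ for $s'\le s$, and $\bar f_s(X)$ is finite. Both $\bar f_s(X)$ and $\hat f_s(X)$ are nondecreasing in $s$ and at least $\mathbb E[X]$. For $d_1,\dots,d_n\ge0$ with maximum $d$,
$$\sum_i\big(\bar f_{s-d_i}(X_i)+d_i\big)\ge\sum_i\bar f_{s-d}(X_i)+d\ge s.$$
Hence $\sum_i\hat f_s(X_i)\ge s$. Every agent is charged by the same law-invariant, monotone functional $\hat f_s$, built from the law of $S$. This gives IF, AA, OA, and DR, and monotonicity in $s$ gives Com.

**Step 2: reduction to stop-loss premiums.** A nonnegative convex function is a nonnegative constant plus a positive mixture of the functions $(x-c)_+$ and $(c-x)_+$. Since $\hat f_S(X)\ge\mathbb E[X]$, Jensen's inequality gives $\mathbb E[(c-\hat f_S(X))_+]\le\mathbb E[(c-X)_+]$. It remains to prove
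$$\mathbb E[(\hat f_S(X)-c)_+]\le\kappa\mu,\qquad\text{where }Y=(X-c)_+,\quad\mu=\mathbb E[Y].$$
This will also show that $\hat f_S(X)$ is integrable. If $\mu=0$, then $\hat f_S(X)\le c$. So assume $\mu>0$.

**Step 3: the levels at which a layer is charged.** Put $K=4/\delta$ and $p_y=\mathbb P(Y>y)$. We have
$$f_s(X)-c\le R_{a/n,b-a}(Y)-\frac{\delta\pi(b)}{2nb},\qquad R_{a/n,b-a}(Y)=\int_0^\infty\min\Big\{1,\frac{(p_y-a/n)_+}{b-a}\Big\}\,dy.$$
By (7), the last integral is at most $2\mu/b$. Therefore $f_s(X)>c$ implies $\pi(b)\le Kn\mu$.

A layer with $p_y=p$ contributes only if $a<np$. We claim that if $a<np$ and $v=Knp<1$, then $\pi(b)\le K\pi(v)$. This is clear if $b\le v$. If $b>v$, then $v(q(v)-q(b))\le\pi(b)$, and so
$$\frac\delta2\pi(b)\le\int_0^{np}\big(q(u)-q(b)\big)\,du\le\pi(v)+np\big(q(v)-q(b)\big)\le\pi(v)+\frac\delta4\pi(b).$$
The claim follows.

For $p\in(0,1]$, let $I_p$ be the set of $v\in(0,1)$ such that
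$$\pi(v)\le Kn\mu\qquad\text{and, if }Knp<1,\qquad\pi(v)\le K\pi(Knp).$$
It is a possibly empty initial segment of $(0,1)$. The preceding observations and (7) give
$$(f_s(X)-c)_+\le\Psi(s):=\frac1{1-2\delta}\int_{\{y>0:\,p_y>0\}}\frac{p_y\,\mathbf 1\{(1-\delta)\alpha(s)\in I_{p_y}\}}{\max\{p_y,\alpha(s)\}}\,dy.$$
The function $\Psi$ is nondecreasing, and $\mathbb E[X]-c\le\mu$. Hence $(\bar f_s(X)-c)_+\le\mu+\Psi(s)$.

**Step 4: removing the highest levels.** Choose $s_0$ with $\Pi(s_0)=\mu$. Then $\mathbb P(S>s_0)>0$, so $s_0\in D$. By the definition of $\hat f$,
$$\hat f_S(X)\le\bar f_{\min\{S,s_0\}}(X)+(S-s_0)_+.$$
We have $\alpha(\min\{S,s_0\})=\max\{A,\alpha(s_0)\}$, and each $I_p$ is an initial segment. Therefore
$$\mathbb E[(\hat f_S(X)-c)_+]\le2\mu+\frac1{1-2\delta}\int_{\{y>0:\,p_y>0\}}p_y\,\Gamma(p_y)\,dy,\tag{8}$$
where
$$\Gamma(p)=\mathbb E\left[\frac{\mathbf 1\{(1-\delta)A\in I_p\}}{\max\{A,\ell\}}\right],\qquad\ell=\max\{p,\alpha(s_0)\}.$$

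**Step 5: bounding $\Gamma(p)$.** We may assume $I_p\ne\emptyset$. Let $\bar v=\sup I_p$. The indicator vanishes when $A>\bar v/(1-\delta)$. By (2), the event $\{A\le\ell\}$ contributes at most $1$, and $\{\bar v\le A\le\bar v/(1-\delta)\}$ contributes at most $4/3$.

What remains is the event $\{\ell<A<\bar v\}$. By monotone convergence, it suffices to bound $J(\ell,v)$ for $v\in I_p$ with $v>\ell$. If such a $v$ exists, then $\alpha(s_0)\le\ell<1$. Thus $q(\ell)\le\mathrm{ES}_{\alpha(s_0)}(S)=s_0$, and $\pi(\ell)\ge\mu$.

Let $v'=\min\{v,\max\{\ell,Knp\}\}$. Since $\ell\ge p$ and $v'\in I_p$,
$$v'/\ell\le Kn\qquad\text{and}\qquad\pi(v')/\pi(\ell)\le Kn.$$
The second bound in Lemma B.2 gives $J(\ell,v')\le2+\gamma\ln(Kn)$. If $v'<v$, then $Knp\le v'<1$, so $\pi(v)\le K\pi(v')$. The first bound in Lemma B.2 then gives $J(v',v)\le1+\ln K$. Adding the contributions,
$$\Gamma(p)\le\gamma\ln n+2\ln K+6.$$
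Substitute this in (8) and use $\int_0^\infty p_y\,dy=\mu$. ∎

### C.4. Proof of Theorem 3(ii)

Any $Z$ with values in $\{0,\dots,N\}$ is a sum of $N$ indicators, each with mean $\mathbb E[Z]/N$. Indeed, split each event $\{Z=z\}$ into $N$ equally likely parts, and on part $j$ set the $z$ indicators with indices $j,\dots,j+z-1$ modulo $N$ equal to one.

Let $x_*=1.256\ldots$ attain $\gamma$, and put $\rho=e^{-x_*}<1/e$. Let $m\ge1$ be the largest integer with $n\rho^{m-1}\ge\ln n$. Then
$$\frac{\ln n-\ln\ln n}{x_*}\le m\le1+\ln n\le n.$$
Let $S$ take values in $\{0,\dots,m\}$, with $\mathbb P(S\ge k)=\rho^k$ for $0\le k\le m$. Write $S=\sum_{i=1}^nX_i$, where each $X_i$ is Bernoulli with mean $p=\mathbb E[S]/n$. By Lemma C.1,
$$\sum_iH_i(\mathbf X)=nP,\qquad\text{where }P=h(X_1)\ge0.$$

Put $N_k=\lceil n\rho^{k-1}\rceil$. We claim that
$$N_kP\ge1\quad\text{on }\{S=k\},\qquad k=1,\dots,m.\tag{9}$$
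For $k=1$, this is feasibility at $\mathbf X$. For $k\ge2$, let $Z_k=(S-k+1)_+$. Then
$$Z_k\le m-1\le\ln n\le N_k\le n-1,\qquad\mathbb E[Z_k]=\sum_{j=k}^m\rho^j\le\rho^{k-1}\mathbb E[S]\le N_kp.$$
So $Z_k$ is a sum of $N_k$ indicators of events of probability at most $p$. Enlarge each event to have probability exactly $p$, and call the resulting indicators $Y_l$. Then $S-\sum_lY_l\le k-1$, and (4) gives $N_kP\ge S-k+1$. This proves (9).

Finally, $N_k\le(1+1/\ln n)\,n\rho^{k-1}$, $\mathbb P(S=k)\ge(1-\rho)\rho^k$, and $\mathbb E[S]\le\rho/(1-\rho)$. Hence
$$\mathbb E[nP]\ge\sum_{k=1}^m\frac{n(1-\rho)\rho^k}{N_k}\ge\frac{m(1-\rho)^2}{1+1/\ln n}\,\mathbb E[S]\ge\gamma(\ln n-\ln\ln n-1)\,\mathbb E[S].$$
Subtracting $\mathbb E[S]$ completes the proof. ∎

## References

[1] F. Bellini, P. Koch-Medina, C. Munari, and G. Svindland. Law-invariant functionals that collapse to the mean. *Insurance: Mathematics and Economics*, 98, 2021.

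[2] C. Bernard, C. Blier-Wong, and J.-G. Lauzier. Optimal robust comonotonic risk sharing under operational constraints. arXiv:2611.09452, 2026.

[3] M. Cavers, S. Fallat, and S. Kirkland. On the normalized Laplacian energy and general Randić index $R_{-1}$ of graphs. *Linear Algebra and its Applications*, 433, 2010.

[4] M. Denuit and J. Dhaene. Convex order and comonotonic conditional mean risk sharing. *Insurance: Mathematics and Economics*, 51(2), 2012.

[5] M. Denuit, J. Dhaene, and C. Y. Robert. Risk-sharing rules and their properties, with applications to peer-to-peer insurance. *Journal of Risk and Insurance*, 89(3), 2022.

[6] J. Dhaene, C. Y. Robert, K. C. Cheung, and M. Denuit. An axiomatic theory for comonotonicity-based risk sharing. LIDAM Discussion Paper ISBA 2023/28.

[7] P. Embrechts, H. Liu, and R. Wang. Quantile-based risk sharing. *Operations Research*, 66(4), 2018.

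[8] H. Föllmer and A. Schied. *Stochastic Finance*, 4th edition. De Gruyter, 2016.

[9] M. Ghossoub, G. Principi, and R. Wang. Allocation mechanisms in decentralized exchange markets with frictions. arXiv:2404.10900.

[10] Z. Jiao, S. Kou, Y. Liu, and R. Wang. Anonymized risk sharing. arXiv:2208.07533, version of October 2026.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[12] A. Mafusalov and S. Uryasev. Buffered probability of exceedance: mathematical properties and optimization. *SIAM Journal on Optimization*, 28(2), 2018.

[13] I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16(3), 1979.

[14] M. Rao, Y. Chen, B. C. Vemuri, and F. Wang. Cumulative residual entropy: a new measure of information. *IEEE Transactions on Information Theory*, 50(6), 2004.

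[15] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107(4), 2020. arXiv:1212.4966.
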